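# Multi-point Feedback and Noisy Hard Constraints: The Minimax Violation in Online Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online convex optimization with adversarial constraints whose values are observed only through noise. Violation is measured in the *hard* sense, $\sum_{t=1}^T\max\{g_t(x_t),0\}$. For Gaussian noise, Aggarwal (2026) proved that regret and hard violation cannot both be $o(T(\log\log T/\log T)^2)$, which leaves open whether both can be sublinear. We show that they can, and we determine the optimal violation with its leading constant. A penalty-based proximal method attains $O(\sqrt T)$ regret and $(c_\star+o(1))\,T(\log\log T/\log T)^2$ violation, where $c_\star=\max_{y>0}(y/\cosh y)^2\approx0.4392$. No algorithm with sublinear regret has a smaller constant. We also find the optimal dependence on the noise level. When the noise is i.i.d. with an unknown sub-exponential law, two readings per round give the same order. When the noise is arbitrary apart from its mean and a variance bound, the optimal violation per round with $k$ readings is an explicit constant $\varepsilon_k\sim c_\star/k^2$. The upper bounds hold with two-point bandit feedback on the losses, and they are dimension-free when gradients are observed.

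## 1 Introduction

Online convex optimization (OCO) with constraints is a game of $T$ rounds. In round $t$, a learner picks $x_t$ from a convex set $\mathcal X\subset\mathbb R^d$ before seeing the convex loss $f_t$ and the convex constraint $g_t(x)\le0$. The learner seeks small regret against the best fixed feasible decision, together with small *hard* violation $\sum_t\max\{g_t(x_t),0\}$. Unlike the *soft* violation $\sum_tg_t(x_t)$, this metric gives no credit for slack.

Algorithms for hard constraints penalize the *rectified* function $\max\{g_t,0\}$. Hikima (2023) combined this penalty with bandit feedback. His proximal step keeps the rectified penalty and replaces the unknown loss by a smoothed loss, whose gradient has an unbiased multi-point estimator. The constraint function itself is revealed exactly.

A measured constraint poses a different problem, because rectification does not commute with expectation. If $g_t(x_t)=0$ is read with $N(0,\sigma^2)$ noise, the rectified reading has mean $\sigma/\sqrt{2\pi}$. Averaging readings across rounds does not repair this, since $g_t$ changes arbitrarily. Aggarwal (2026) proved a nearly linear lower bound for Gaussian noise and noted that it does not exclude every sublinear rate. This raises the following question.

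> Can regret and hard violation both be sublinear when constraint values are noisy, and what is the best possible violation?

We answer it by applying the smooth-and-estimate idea to the rectifier itself. We write $\max\{z,0\}=z\cdot\mathbf 1\{z>0\}$ and replace the indicator by a *nonnegative* function $w$ that can be estimated without bias. Multiplying a tangent plane of $g_t$ by $w(g_t(x_t))$ preserves its sign, so the comparator stays feasible and the approximation costs no regret. Moreover, the soft violation of the reweighted constraint controls the hard violation of $g_t$. The best polynomial $w$ comes from a Chebyshev polynomial, and the same polynomial gives the matching lower bound.

### 1.1 Related work

Hard violation was introduced by Yuan and Lamperski (2018). For adversarial constraints observed exactly, Guo et al. (2022) obtained $O(\sqrt T)$ regret with $O(T^{3/4})$ violation, and Hikima (2023) adapted their method to two-point loss feedback. Sinha and Vaze (2024) reduced the violation to $O(\sqrt T\log T)$.

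Soft violation is well understood under randomness. Yu et al. (2026) treat stochastic constraints, and Aggarwal (2026) treats noisy adversarial constraints. Both obtain $O(\sqrt T)$ regret and $\tilde O(\sqrt T)$ soft violation without Slater's condition. Our multiplier update and Lemma 2 are a simplified form of their methods. For hard violation, Aggarwal (2026, Proposition 3.1 and Theorem 3.2) proves the two lower bounds in Table 1. We know of no earlier sublinear upper bound in this setting.

Our statistical tools have the following sources.

- Polynomial approximation and moment matching for nonsmooth functionals are due to Lepski et al. (1999) and Cai and Low (2011). See also Wu and Yang (2019).
- One-sided moment-matching laws appear in the positivity tests of Juditsky and Nemirovski (2002) and Blanchard et al. (2018). The lower bound of the latter has the logarithmic exponent $3/2$ that we meet for small noise. Aggarwal (2026) also builds his laws by Chebyshev interpolation.
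- Unbiased estimation by adding imaginary Gaussian noise is due to Stefanski (1989).
- Products of repeated readings were used in online learning by Cesa-Bianchi et al. (2010).
- Recovering a noise law from paired readings goes back to Kotlarski (1967) and Li and Vuong (1998).

**Table 1.** Hard violation under adversarial constraints, with $\Lambda_T=T(\log\log T/\log T)^2$. Only the dependence on $T$ is shown.

| Reference | Constraint noise | Readings | Regret | Violation |
|---|---|---|---|---|
| Hikima (2023) | none | – | $O(\sqrt T)$ | $O(T^{3/4})$ |
| Sinha and Vaze (2024) | none | – | $O(\sqrt T)$ | $O(\sqrt T\log T)$ |
| Aggarwal (2026) | Gaussian | 1 | if $o(\Lambda_T)$ | $\Omega(\Lambda_T)$ |
| Aggarwal (2026) | unknown i.i.d. | 1 | if $o(T)$ | $\Omega(T)$ |
| **This work** | Gaussian | 1 | $O(\sqrt T)$ | $(c_\star+o(1))\Lambda_T$, optimal |
| **This work** | arbitrary | $k$ | $O(\sqrt T)$ | $(\varepsilon_k+o(1))T$, optimal |
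| **This work** | unknown i.i.d. | 2 | $O(\sqrt T)$ | $\Theta(\Lambda_T)$, optimal |

### 1.2 Contribution

We reduce noisy hard constraints to noisy soft constraints (Theorem 1) and prove that the reduction is optimal in three noise models.

For Gaussian noise, we obtain the minimax violation with its constant (Theorem 2) and its order as a function of the noise level (Theorem 3). For arbitrary noise and bandit feedback, we obtain the exact limiting violation per round for every number of readings (Theorem 4). For an unknown i.i.d. law, we show that a second reading removes the linear lower bound (Theorem 5).

### 1.3 Organization

Section 2 specifies the problem, and Section 3 describes the algorithm. Section 4 contains the upper and lower bounds, and Section 5 discusses what remains open. Three proofs are placed in the appendices.

## 2 Preliminaries

### 2.1 Notation

Let $[z]_+=\max\{z,0\}$ and $L=\log T$. The Euclidean unit ball and unit sphere of $\mathbb R^d$ are $\mathbb B$ and $\mathbb S$. Expectation conditional on the first $t-1$ rounds is $\mathbb E_t$. For a random variable $X$, put $\|X\|_{L^q}=(\mathbb E|X|^q)^{1/q}$. Let $y_\star\approx1.1997$ maximize $y/\cosh y$, so that $c_\star=(y_\star/\cosh y_\star)^2$.

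### 2.2 Assumptions

**Assumption 1 (Domain).** The set $\mathcal X$ is compact and convex, is scaled to have diameter $1$, and contains $r\mathbb B$ for some $r>0$.

**Assumption 2 (Functions).** The functions $f_t:\mathcal X\to\mathbb R$ and $g_t:\mathcal X\to[-1,1]$ are convex and fixed before play. They are Lipschitz with known constants $F\ge1$ and $G\ge1$, respectively. Some $x\in\mathcal X$ satisfies $g_t(x)\le0$ for all $t$.

A *reading* at $q\in\mathcal X$ in round $t$ is $Y=g_t(q)+\xi$. We consider three noise models, each with a known parameter $\sigma$.

- **Gaussian noise.** The errors are i.i.d. $N(0,\sigma^2)$.
- **Arbitrary noise.** Given everything before the reading, $\xi$ has mean zero and variance at most $\sigma^2$. Its law may depend on $t$, $g_t$ and $q$.
- **Unknown i.i.d. noise.** The errors are i.i.d. from an unknown law with $\mathbb E\xi=0$ and $\mathbb Ee^{|\xi|/\sigma}\le2$.

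After submitting $x_t$, the learner receives one of two kinds of feedback.

- **Bandit feedback.** The learner obtains two exact values of $f_t$ and $k$ readings of $g_t$, at adaptively chosen points of $\mathcal X$.
- **Gradient feedback.** The learner obtains $k$ readings at $x_t$ and vectors $\tilde\nabla f_t,\tilde\nabla g_t$. Given the past and the readings, their second moments are at most $F^2$ and $G^2$. Their conditional means are subgradients $\nabla f_t(x_t)$ and $\nabla g_t(x_t)$ that do not depend on the readings.

Bandit feedback is the model of Hikima (2023), with readings in place of the function $g_t$. Gradient feedback with $k=1$ includes the Gaussian class for which Aggarwal (2026) states his lower bound.

Implicit constants, and the meaning of "large $T$", may depend on $G$, and on $k$ and $\sigma$ when these are declared fixed. They may depend on $d/r$ only under bandit feedback.

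### 2.3 Performance metrics

Let $x^\star$ minimize $\sum_tf_t(x)$ over the points of $\mathcal X$ that satisfy all $T$ constraints. Define
$$R_T=\sum_{t=1}^T\big(f_t(x_t)-f_t(x^\star)\big),\qquad V_T=\sum_{t=1}^T[g_t(x_t)]_+ .$$
An algorithm *attains* $(R,V)$ if $\mathbb ER_T\le R$ and $\mathbb EV_T\le V$ on every instance of the model under consideration.

### 2.4 Gradient estimator

The divergence theorem gives the following identity.

**Lemma 1** (Flaxman et al., 2005). *Let $\psi$ be Lipschitz on $y+\rho\mathbb B$. If $u$ is uniform on $\mathbb S$ and $v$ is uniform on $\mathbb B$, then*
$$\mathbb E\Big[\frac d\rho\,\psi(y+\rho u)\,u\Big]=\mathbb E\,\nabla\psi(y+\rho v).$$

For $x\in\mathcal X$ and $\delta\in[0,1]$, the ball $(1-\delta)x+\delta r\mathbb B$ lies in $\mathcal X$, and its points are within distance $\delta$ of $x$. Under bandit feedback, we put $y=(1-1/T)x_t$ and $\rho=r/T$, draw $u$ uniformly from $\mathbb S$, and use the two-point estimator of Agarwal et al. (2010):
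$$\tilde\nabla f_t=\frac d{2\rho}\big[f_t(y+\rho u)-f_t(y-\rho u)\big]u. \tag{1}$$

Set $\bar F=\sqrt{2d}\,F$ under bandit feedback and $\bar F=F$ under gradient feedback. In both cases,
$$\mathbb E_t\|\tilde\nabla f_t\|^2\le\bar F^2,\qquad f_t(x_t)-f_t(x^\star)\le\langle\mathbb E_t\tilde\nabla f_t,\,x_t-x^\star\rangle+2F/T. \tag{2}$$

Only the bandit case needs an argument. The bracket in (1) is odd and $2\rho F$-Lipschitz in $u$. For $d\ge2$, the Poincaré inequality on the sphere therefore bounds the second moment by $d^2F^2/(d-1)\le2dF^2$ (compare Shamir, 2017). For $d=1$ the bound is $F^2$. The second inequality follows from Lemma 1 and convexity at $y+\rho v$, a point within $1/T$ of $x_t$.

## 3 Proposed Algorithm

The algorithm takes a substitute for the indicator $\mathbf 1\{z>0\}$ as input.

**Definition 1.** Let $W\ge1$. An *$(\varepsilon,W)$-rectifier* is a continuous function $w:[-1,1]\to[0,W]$ such that
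$$a(z):=z\,w(z)\ \ge\ [z]_+-\varepsilon\qquad\text{for all }z\in[-1,1].$$
Put $A(z)=\int_0^zw$. For $M\ge W$, the rectifier is *$M$-estimable* if the following holds for each $\psi\in\{w,a,A\}$. From $k$ readings at a point with true value $z$, the learner can form a possibly randomized estimate $\hat\psi$ satisfying, conditionally on everything before those readings,
$$|\mathbb E\hat\psi-\psi(z)|\le M/\sqrt T,\qquad \mathbb E\hat\psi^2\le M^2 .$$

For the exact indicator, both $a$ and $A$ equal $[z]_+$. For a general rectifier they have separate roles. Consider the reweighted tangent plane at a point $q$,
$$x\ \longmapsto\ w(g_t(q))\,\big(g_t(q)+\langle\nabla g_t(q),x-q\rangle\big). \tag{3}$$
Its value at $q$ is $a(g_t(q))$, and its slope is $\nabla(A\circ g_t)(q)$. By Lemma 1, averages of both can be estimated from readings alone.

The parameters are
$$(\delta,S)=\begin{cases}(0,\ 2GM)&\text{for gradient feedback},\\[2pt] \big((M/W)^{1/2}T^{-1/4},\ 2dM/(\delta r)\big)&\text{for bandit feedback},\end{cases}\qquad \kappa=WG\delta+\frac S{\sqrt T}.$$

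---

**Algorithm 1.** Proximal method with an estimable rectifier

Initialize $x_1=0$ and $\lambda_1=1$. For $t=1,\dots,T$:

1. Submit $x_t$ and obtain $\tilde\nabla f_t$.
2. Form $(\tilde a_t,\tilde h_t)$ as follows.
   - *Gradient feedback.* Use the readings at $x_t$ and set $(\tilde a_t,\tilde h_t)=(\hat a,\ \hat w\,\tilde\nabla g_t)$.
   - *Bandit feedback.* Toss a fair coin. Draw $v$ uniformly from $\mathbb B$ on heads and from $\mathbb S$ on tails. Take all readings at $(1-\delta)x_t+\delta rv$. Set $(\tilde a_t,\tilde h_t)=(2\hat a,\ 0)$ on heads and $(\tilde a_t,\tilde h_t)=(0,\ \frac{2d}{\delta r}\hat Av)$ on tails.
3. Normalize:
$$p_t=\frac{\tilde\nabla f_t}{\bar F},\qquad h_t=\frac{\tilde h_t}{S+\kappa},\qquad c_t=\frac{\tilde a_t-\kappa}{S+\kappa}.$$
4. With $\alpha_t=(T+\sum_{j\le t}\lambda_j^2)^{1/2}$, set
$$x_{t+1}=\arg\min_{x\in\mathcal X}\Big\{\langle p_t+\lambda_th_t,\,x\rangle+\frac{\alpha_t}2\|x-x_t\|^2\Big\}.$$
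5. With $\gamma_t=\frac{3\lambda_t}{2\alpha_t}+\frac9{\sqrt T}$, set
$$\lambda_{t+1}=\lambda_t\exp\Big(\min\Big\{\frac{c_t-\gamma_t}{\sqrt T},\,1\Big\}\Big).$$

---

Each round needs one projection onto $\mathcal X$.

## 4 Theoretical Analysis

We first analyze Algorithm 1 for a general rectifier. Steps 4 and 5 control soft violation in the following sense. The proof is in Appendix A.

**Lemma 2.** *Let $T\ge324$. Suppose that $\mathbb E_t\|p_t\|^2$, $\mathbb E_t\|h_t\|^2$ and $\mathbb E_tc_t^2$ are at most $1$, and that $\mathbb E_t[c_t+\langle h_t,x^\star-x_t\rangle]\le0$ for every $t$. Then*
$$\mathbb E\sum_{t=1}^T\langle p_t,x_t-x^\star\rangle\le\frac52\sqrt T,\qquad \mathbb E\sum_{t=1}^Tc_t\le O(\sqrt T\log T).$$

**Theorem 1.** *Let $w$ be an $M$-estimable $(\varepsilon,W)$-rectifier, with $M\le\sqrt T$ and $T\ge324$. Under either kind of feedback, Algorithm 1 satisfies*
$$\mathbb ER_T\le3\bar F\sqrt T,\qquad \mathbb EV_T\le\varepsilon T+O\big(\sqrt{MW}\,T^{3/4}\log T\big). \tag{4}$$

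*Proof.* Let $q=(1-\delta)x_t+\delta rv$ with $v$ uniform on $\mathbb B$. Here $\delta\le1$, and $q=x_t$ under gradient feedback. Define
$$\bar a_t=\mathbb E_v\,a(g_t(q)),\qquad \bar h_t=\mathbb E_v\big[w(g_t(q))\nabla g_t(q)\big].$$
Definition 1, together with Lemma 1 for $A\circ g_t$ in the bandit case, gives
$$|\mathbb E_t\tilde a_t-\bar a_t|+\|\mathbb E_t\tilde h_t-\bar h_t\|\le\frac S{\sqrt T},\qquad \mathbb E_t\tilde a_t^2\le S^2,\qquad \mathbb E_t\|\tilde h_t\|^2\le S^2. \tag{5}$$
By (2) and (5), the moment conditions of Lemma 2 hold.

The function (3) is nonpositive at $x^\star$, because $w\ge0$, $g_t$ is convex, and $g_t(x^\star)\le0$. Since $\|q-x_t\|\le\delta$, it follows that
$$\bar a_t+\langle\bar h_t,x^\star-x_t\rangle\le\mathbb E_v\big[w(g_t(q))\langle\nabla g_t(q),q-x_t\rangle\big]\le WG\delta .$$
By (5) and the choice of $\kappa$, we get $\mathbb E_t[c_t+\langle h_t,x^\star-x_t\rangle]\le0$. Lemma 2 and (2) now yield
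$$\mathbb ER_T\le\tfrac52\bar F\sqrt T+2F\le3\bar F\sqrt T.$$

For the violation, the rectifier inequality gives $\bar a_t\ge[g_t(x_t)]_+-G\delta-\varepsilon$. Therefore
$$[g_t(x_t)]_+\le\varepsilon+\kappa+\mathbb E_t\tilde a_t=\varepsilon+2\kappa+(S+\kappa)\,\mathbb E_tc_t .$$
Summing and applying Lemma 2 gives $\mathbb EV_T\le\varepsilon T+O(WG\delta T+S\sqrt T\log T)$. Under both kinds of feedback, $W\delta T$ and $S\sqrt T$ are $O(\sqrt{MW}\,T^{3/4})$. ∎

The next two lemmas supply a rectifier and a certificate of its optimality. Let $P_m$ be the Chebyshev polynomial of degree $m$ shifted to $[-1,0]$, so that $P_m(z)=\cos(m\arccos(1+2z))$ on that interval. For $\tau\ge0$,
$$\frac{1+P_m(\sinh^2\tau)}2=\cosh^2(m\tau). \tag{6}$$
Define
$$\varepsilon_m=\max_{0\le s\le1}\frac{2s}{1+P_m(s)}. \tag{7}$$
The first values are $\varepsilon_1=1/2$, $\varepsilon_2=1/8$ and $\varepsilon_3\approx0.0516$.

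**Lemma 3 (Chebyshev rectifier).** *The polynomial $w_m(z)=\varepsilon_m(P_m(z)-1)/(2z)$ is an $(\varepsilon_m,6^m)$-rectifier. Each of $w_m$, $a$ and $A$ has degree at most $m$ and nonnegative coefficients whose sum is at most $6^m$. Moreover, $m^2\varepsilon_m\le1$, and $m^2\varepsilon_m\to c_\star$ as $m\to\infty$.*

*Proof.* On $[-1,0]$ we have $|P_m|\le1$, so $w_m\ge0$ and $a\ge-\varepsilon_m$. On $[0,1]$ we have $P_m\ge1$, so $w_m\ge0$, and (7) gives
$$a(z)=\varepsilon_m\frac{1+P_m(z)}2-\varepsilon_m\ge z-\varepsilon_m .$$

All roots of $P_m$ are negative and $P_m(0)=1$, so its coefficients are positive. Their sum is $P_m(1)\le(3+\sqrt8)^m\le6^m$. As $\varepsilon_m\le1$, this proves the coefficient claims and the bound $w_m\le6^m$.

By (6),
$$m^2\varepsilon_m=\max_{y\ge0:\ \sinh(y/m)\le1}\Big(\frac{m\sinh(y/m)}{\cosh y}\Big)^2 .$$
In this range, $m\sinh(y/m)\le y\cosh(y/m)\le\sqrt2\,y$, so $m^2\varepsilon_m\le2c_\star<1$. The limit follows because $m\sinh(y/m)\to y$ uniformly on bounded sets, and the dominating function $2(y/\cosh y)^2$ vanishes at infinity. ∎

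**Lemma 4 (Matching laws).** *For $m\ge1$ and $s\in(0,1]$, there are probability laws $\mu$ on $[-1,0]$ and $\nu$ on $[-1,0]\cup\{s\}$ that have the same first $m$ moments and satisfy $\nu(\{s\})=2/(1+P_m(s))$.*

*Proof.* Let $z_j=(\cos(j\pi/m)-1)/2$ for $0\le j\le m$, so that $P_m(z_j)=(-1)^j$. Every polynomial $\psi$ of degree at most $m$ satisfies
$$\psi(s)=\sum_j\beta_j\psi(z_j),\qquad \beta_j=\prod_{i\ne j}\frac{s-z_i}{z_j-z_i}.$$
The sign of $\beta_j$ is $(-1)^j$. Taking $\psi=1$ and $\psi=P_m$ shows that
$$\sum_{j\text{ even}}\beta_j=1+\sum_{j\text{ odd}}|\beta_j|=\frac{1+P_m(s)}2=:J .$$
Let $\mu$ put mass $\beta_j/J$ on $z_j$ for even $j$. Let $\nu$ put mass $1/J$ on $s$ and mass $|\beta_j|/J$ on $z_j$ for odd $j$. The interpolation identity says that their moments agree up to order $m$. ∎

All our lower bounds use the same loss. Choose $y,y'\in\mathcal X$ at distance $1$, and put
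$$\varphi(x)=\langle x-y,\,y'-y\rangle,\qquad f_t=-\varphi .$$
Since $\mathcal X$ has diameter $1$, the function $\varphi$ is $1$-Lipschitz and maps $\mathcal X$ onto $[0,1]$. The constraints will be drawn at random before play. A guarantee that holds on every instance also holds on average over this draw.

### 4.1 Gaussian noise case

**Lemma 5.** *Consider Gaussian noise with $k$ readings and either kind of feedback. Let $m\ge2$, $s=\sinh^2(y_\star/m)$ and $0<b\le1/(1+s)$. Suppose that $\omega:=52kb^2/(\sigma^2m)\le1$. If an algorithm attains $(R,V)$, then*
$$V\ge\frac{c_\star b}{m^2}\Big(T-R-T\sqrt{2T\omega^m}\Big).$$

*Proof.* Since $m\ge2$, we have $s\le1$. Draw $\theta_1,\dots,\theta_T$ i.i.d. from one of the laws $\mu,\nu$ of Lemma 4, and let
$$g_t(x)=b\,\big(\theta_t-s+s\varphi(x)\big).$$
These functions take values in $[-1,1]$, are $1$-Lipschitz, and are nonpositive where $\varphi=0$. Any gradients are reported exactly.

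Under $\mu$ every point is feasible, so $R_T=\sum_t(1-\varphi(x_t))$ and $\mathbb E_\mu\sum_t\varphi(x_t)\ge T-R$. Under $\nu$, the decision $x_t$ is independent of $\theta_t$, so
$$\mathbb E_\nu V_T=b\,s\,\nu(\{s\})\ \mathbb E_\nu\sum_t\varphi(x_t).$$
By (6), $s\,\nu(\{s\})=\sinh^2(y_\star/m)/\cosh^2y_\star\ge c_\star/m^2$. It remains to show that the laws of the observations under $\mu$ and $\nu$ are within total variation distance $\sqrt{2T\omega^m}$.

Losses and gradients carry no information about $\theta_t$. After a known term is subtracted, every reading equals $b\theta_t$ plus noise, and the average of the $k$ readings is sufficient. The observations are thus equivalent to $T$ independent copies of $X+Z$, where $Z\sim N(0,1)$ and
$$X=\frac{\sqrt k\,b\,(\theta-\mathbb E_\mu\theta)}\sigma,\qquad X^2\le B:=\frac{4kb^2}{\sigma^2}=\frac{\omega m}{13}.$$

Relative to $N(0,1)$, the density of $X+Z$ at $y$ is
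$$\mathbb E\,e^{Xy-X^2/2}=\sum_{j\ge0}\mathbb E[X^j]\,\frac{H_j(y)}{j!},$$
where the Hermite polynomials $H_j$ are orthogonal with squared norms $j!$. Under $\mu$ this density is at least $e^{-B/2}$, by Jensen's inequality. Since the first $m$ moments agree, the divergence of one observation satisfies
$$\chi^2\le e^{B/2}\sum_{j>m}\frac{4B^j}{j!}\le4e^{3B/2}\frac{B^m}{m!}\le4\Big(\frac{e^{5/2}B}m\Big)^m\le4\omega^m .$$
Here we used $B\le m$, $m!\ge(m/e)^m$ and $e^{5/2}<13$. The Kullback–Leibler divergence of all $T$ observations is at most $T\chi^2$, and Pinsker's inequality completes the proof. ∎

For the upper bounds, let $\psi$ be an entire function that is real on $\mathbb R$. From one reading $Y$ with true value $z$, draw an independent $Z\sim N(0,1)$ and set
$$\hat\psi=\operatorname{Re}\psi(Y+\mathrm i\sigma Z). \tag{8}$$
The argument equals $z+\sigma\zeta$, where $\zeta$ has independent standard normal real and imaginary parts. The law of $\zeta$ is rotation invariant. By the mean value property, $\mathbb E\hat\psi=\psi(z)$ whenever $\psi(z+\sigma\zeta)$ is integrable.

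We have $\|\zeta\|_{L^{2j}}=(2^jj!)^{1/(2j)}\le\sqrt{2j}$. Hence, by Lemma 3 and Minkowski's inequality, $w_m$ is $M$-estimable with
$$M=6^m\big(1+\sigma\sqrt{2m}\big)^m,\qquad W=6^m. \tag{9}$$

**Theorem 2.** *Fix $\sigma>0$ and $k\ge1$. Consider Gaussian noise and either kind of feedback, and let $T\to\infty$.*

*(i) Algorithm 1, using one reading per round, attains*
$$R=3\bar F\sqrt T,\qquad V=(c_\star+o(1))\,T\Big(\frac{\log\log T}{\log T}\Big)^2 .$$

*(ii) Every algorithm that attains $(R,V)$ with $R=o(T)$ has*
$$V\ge(c_\star-o(1))\,T\Big(\frac{\log\log T}{\log T}\Big)^2 .$$

*Proof.* **Part (i).** Use $w_m$ with $m=\lfloor L/\log L\rfloor$ and the estimator (8). By (9),
$$\log(MW)\le\frac m2\log m+O(m)\le\frac L2-\frac L{\log L}\Big(\frac12\log\log L-O(1)\Big).$$
Thus $MW\le\sqrt T\,e^{-L/\log L}$ for large $T$, and Theorem 1 applies. The remainder in (4) is $O(TLe^{-L/(2\log L)})=o(T/L^2)$. By Lemma 3, $\varepsilon_m=(c_\star+o(1))(\log L/L)^2$.

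**Part (ii).** Fix $\eta>0$. Apply Lemma 5 with $m=\lceil(1+\eta)L/\log L\rceil$ and $b=1/(1+s)$. Then $b\to1$ and $\omega=O(1/m)$, so $T\omega^m\le T^{-\eta+o(1)}$. We obtain
$$V\ge\Big(\frac{c_\star}{(1+\eta)^2}-o(1)\Big)\,T\Big(\frac{\log L}L\Big)^2 .$$
Since $\eta$ is arbitrary, the claim follows. ∎

**Remark 1.** The smallest attainable value of $\max\{R,V\}$, which is the criterion of Aggarwal (2026), therefore has the same asymptotics. Allowing regret $o(T)$ in place of $O(\sqrt T)$ does not improve even the leading constant.

The noise level is absent from Theorem 2 because it is held fixed. To treat $\sigma$ varying with $T$, we need a rectifier adapted to the scale of the noise. It is constructed in Appendix B.

**Lemma 6.** *Let $0<\sigma\le1$ and let $m\ge3$ be odd. There is a $(15\sigma m^{-3/2},\,7^m)$-rectifier that is $(3\cdot7^m)$-estimable by (8).*

**Theorem 3.** *Consider Gaussian noise, $k=1$, and either kind of feedback. For large $T$, uniformly over $T^{-1/5}\le\sigma\le1$, the optimal violation has order*
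$$\Psi=T\cdot\min\{1,\sigma\sqrt{\log T}\}\cdot\frac{\log^2(e+\sigma^2\log T)}{\log^2T}.$$
*That is, Algorithm 1 attains $(3\bar F\sqrt T,\,O(\Psi))$, and every attainable pair $(R,V)$ with $R\le T/2$ has $V=\Omega(\Psi)$.*

*Proof.* Put $\ell=\log(e+\sigma^2L)\ge1$.

**Upper bound when $\sigma^2L\ge1$.** Use $w_m$ with $m=\lfloor L/(20\ell)\rfloor$. Since $1+\sigma\sqrt{2m}\le e^\ell$ and $36\le e^{4\ell}$, equation (9) gives $MW\le e^{5\ell m}\le T^{1/4}$. By (4), the violation is at most $T/m^2+O(T^{7/8}L)=O(\Psi)$.

**Upper bound when $\sigma^2L<1$.** Here $\Psi=\Theta(\sigma TL^{-3/2})$. Use Lemma 6 with the largest odd $m\le L/80$, so that $MW=3\cdot49^m\le3T^{1/20}$. The violation is $O(\sigma TL^{-3/2}+T^{31/40}L)$. The first term dominates because $\sigma T\ge T^{4/5}$.

**Lower bound.** Apply Lemma 5 with $m=\lceil4L/\ell\rceil$ and $b=\frac18\min\{1,\sigma\sqrt L\}$. Since $e^\ell\le4\max\{1,\sigma^2L\}$,
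$$\omega\le\frac\ell{4\max\{1,\sigma^2L\}}\le\ell e^{-\ell}\le e^{-\ell/2}.$$
Hence $\omega^m\le T^{-2}$, and $V=\Omega(bT/m^2)=\Omega(\Psi)$. ∎

**Remark 2.** For $T^{-1/5}\le\sigma\le(\log T)^{-1/2}$, the optimal order is $\sigma T/\log^{3/2}T$. This exceeds the earlier lower bound $\sigma T(\log\log T/\log T)^2$ by an unbounded factor.

### 4.2 Arbitrary noise case

When the noise law is unrestricted, linear violation is unavoidable for every fixed $k$. We compute its coefficient.

**Theorem 4.** *Fix $k\ge1$ and $\sigma\ge1$, and consider arbitrary noise.*

*(i) For large $T$ and either kind of feedback, Algorithm 1 attains $\big(3\bar F\sqrt T,\ \varepsilon_kT+O(T^{3/4}\log T)\big)$.*

*(ii) Under bandit feedback, every attainable pair $(R,V)$ satisfies $V\ge\varepsilon_k(T-R)$.*

*Proof.* **Part (i).** Use $w_k$, and estimate the monomial $z^j$ by the product $Y_1\cdots Y_j$ of the first $j$ readings. By successive conditioning, this product has mean $z^j$ and second moment at most $(1+\sigma^2)^j$. Thus $w_k$ is $M$-estimable with $M=6^k(1+\sigma^2)^{k/2}$, and Theorem 1 applies.

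**Part (ii).** Let $s$ attain the maximum in (7) for $m=k$, and take $\mu,\nu$ from Lemma 4. Draw the $\theta_t$ i.i.d. from one of these laws and put $g_t=\theta_t\varphi$. Points with $\varphi=0$ are feasible. Let a reading at $q$ be a random sign with mean $g_t(q)$. Its error has mean zero and variance at most $1$.

Condition on the learner's random seed and on the earlier observations. The probability of the readings $(y_1,\dots,y_k)\in\{\pm1\}^k$ in round $t$ is
$$\mathbb E_\theta\prod_{i=1}^k\frac{1+y_i\,\theta\,\varphi(q_i)}2,$$
where the query point $q_i$ is determined by $y_1,\dots,y_{i-1}$. The product is a polynomial of degree at most $k$ in $\theta$. By induction on $t$, the decisions therefore have the same law under $\mu$ and $\nu$.

Under $\mu$ every point is feasible, so $\mathbb E\sum_t\varphi(x_t)\ge T-R$. Under $\nu$, the independence of $x_t$ and $\theta_t$ gives
$$\mathbb EV_T=s\,\nu(\{s\})\,\mathbb E\sum_t\varphi(x_t)\ge\varepsilon_k(T-R).\qquad∎$$

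**Remark 3.** Rectifying the average of $k$ readings can leave a bias of order $k^{-1/2}$. The optimal violation per round, $\varepsilon_k\sim c_\star k^{-2}$, decays much faster.

### 4.3 Unknown i.i.d. noise case

With one reading at the played point, an unknown i.i.d. law forces linear regret or linear violation (Aggarwal, 2026, Proposition 3.1). A second reading lets the learner estimate the noise moments, even while the constraints vary adversarially. The proof is in Appendix C.

**Theorem 5.** *Fix $\sigma>0$. Consider unknown i.i.d. noise, $k=2$, and either kind of feedback. For large $T$, Algorithm 1 preceded by $\lceil\sqrt T\rceil$ calibration rounds attains*
$$R=O(\bar F\sqrt T),\qquad V=O\Big(T\Big(\frac{\log\log T}{\log T}\Big)^2\Big).$$
*No algorithm with $R=o(T)$ attains a violation of smaller order.*

## 5 Conclusion and Future Directions

Sublinear hard violation is compatible with $O(\sqrt T)$ regret when adversarial constraints are read through Gaussian noise. A nonnegative, estimable substitute for the indicator in the rectified penalty gives the optimal violation. The same construction identifies how much additional readings help under weaker assumptions on the noise.

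Our guarantees are in expectation and assume an oblivious adversary. The constant in Theorem 2 is asymptotic, and our bounds approach it very slowly. We have not determined the rate for $\sigma<T^{-1/5}$ or the leading constant in Theorem 5. It also remains to find a dimension-free bound when gradient errors may be correlated with the errors of the readings.

## Appendix A. Proof of Lemma 2

The quantities $x_t,\lambda_t,\alpha_t,\gamma_t$ are determined by the first $t-1$ rounds. Since $\lambda_t\le e^t$, the expectations below are finite. Fix $n\le T$.

**Decision update.** Step 4 is a projected gradient step with nonincreasing step size $1/\alpha_t$, on a set of diameter $1$. The usual telescoping gives
$$\sum_{t\le n}\langle p_t+\lambda_th_t,\,x_t-x^\star\rangle\le\frac{\alpha_n}2+\sum_{t\le n}\frac{\|p_t+\lambda_th_t\|^2}{2\alpha_t}.$$
With $\alpha_0=\sqrt T$, we have $\alpha_t-\alpha_{t-1}\le\lambda_t^2/\alpha_t$. The hypotheses give $\mathbb E_t\|p_t+\lambda_th_t\|^2\le2(1+\lambda_t^2)$ and $\mathbb E_t\langle h_t,x_t-x^\star\rangle\ge\mathbb E_tc_t$. Hence
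$$\mathbb E\sum_{t\le n}\langle p_t,x_t-x^\star\rangle+\mathbb E\sum_{t\le n}\Big(\lambda_tc_t-\frac{3\lambda_t^2}{2\alpha_t}\Big)\le\frac32\sqrt T. \tag{10}$$

**Multiplier update.** Let $y_t=(c_t-\gamma_t)/\sqrt T$. As $T\ge324$ and $\lambda_t\le\alpha_t$, we have $0\le\gamma_t\le2$, so $\mathbb E_ty_t^2\le9/T$. The inequality $e^{\min\{y,1\}}\le1+y+y^2$ gives
$$\sqrt T\,(\mathbb E_t\lambda_{t+1}-\lambda_t)\le\lambda_t\,\mathbb E_tc_t-\frac{3\lambda_t^2}{2\alpha_t}.$$
Summing and using (10), we obtain
$$\mathbb E\sum_{t\le n}\langle p_t,x_t-x^\star\rangle+\sqrt T\,\mathbb E\lambda_{n+1}\le\frac52\sqrt T .$$
This proves the first claim. Each summand has expectation at least $-1$, so it also shows that $\mathbb E\lambda_t\le2\sqrt T$ for all $t\le T+1$.

**Soft violation.** We have $\log\lambda_{T+1}=\sum_t\min\{y_t,1\}\ge\sum_t(y_t-y_t^2)$. By Jensen's inequality,
$$\mathbb E\sum_tc_t\le\sqrt T\big(\log(2\sqrt T)+18\big)+\frac32\,\mathbb E\sum_t\frac{\lambda_t}{\alpha_t}.$$
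Finally,
$$\sum_t\frac{\lambda_t^2}{\alpha_t^2}\le2\log\frac{\alpha_T}{\sqrt T},\qquad \mathbb E\frac{\alpha_T}{\sqrt T}\le1+\sum_t\frac{\mathbb E\lambda_t}{\sqrt T}\le1+2T .$$
The Cauchy–Schwarz and Jensen inequalities give $\mathbb E\sum_t\lambda_t/\alpha_t\le\sqrt{2T\log(1+2T)}$, which proves the second claim. ∎

## Appendix B. Proof of Lemma 6

Let $\Phi$ be the standard normal distribution function, extended to an entire function. Put
$$b=5\sigma\sqrt m,\qquad u=z/b,\qquad p(u)=\frac{P_m(u)-1}{2m^2u},$$
and define
$$w(z)=p(u)\,e^{-2mu^2}+2\Phi\big(2\sqrt m\,(u-\tfrac14)\big).$$
Because $m$ is odd, $P_m\le1$ on $(-\infty,0]$. Also $P_m\ge1$ on $[0,\infty)$. Thus both terms of $w$ are nonnegative on $\mathbb R$.

**Positive arguments.** The polynomial $p$ has $p(0)=1$, and its $m-1$ roots, counted with multiplicity, lie in $[-1,0)$. Therefore $p(u)\ge(1+u)^{m-1}$ for $u\ge0$. For $0\le u\le1/4$,
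$$\log p(u)\ge\tfrac23m\cdot\tfrac45u\ge2mu^2,$$
so the first term of $w$ is at least $1$. For $u\ge1/4$, the second term is at least $1$. Hence $zw(z)\ge z$ for $z\ge0$.

**Negative arguments.** We have $|P_m(u)|\le1$ on $[-1,0]$, and $|P_m(u)|\le(4|u|)^m\le e^{2mu^2}$ for $u<-1$. Thus
$$|u|\,p(u)\,e^{-2mu^2}\le m^{-2}\qquad(u\le0).$$
Since $2\Phi(-y)\le e^{-y^2/2}$ for $y\ge0$, the second term of $w$, multiplied by $|u|$, is at most
$$|u|e^{-m|u|}\cdot e^{-m/8}\le\frac1{em}\cdot\frac8{em}\le\frac2{m^2}.$$
Consequently $zw(z)\ge-3b/m^2=-15\sigma m^{-3/2}$ for $z\le0$.

**Complex arguments.** Write $u=u_1+\mathrm iu_2$. The coefficients of $p$ are nonnegative with sum at most $6^m$, so
$$|p(u)|\le6^m\max\{1,|u|\}^m\le6^me^{m|u|^2/2}.$$
The first term of $w$ therefore has modulus at most $6^me^{3mu_2^2}$.

Integration along a vertical segment gives $|\Phi(x+\mathrm iy)|\le1+|y|e^{y^2/2}/\sqrt{2\pi}$. So the second term has modulus at most $4e^{3mu_2^2}$. As $6^m+4\le7^m$ and $3/25<1/8$,
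$$|w(z)|\le7^m\exp\Big(\frac{(\operatorname{Im}z)^2}{8\sigma^2}\Big)\qquad(z\in\mathbb C).$$
In particular, $w\le7^m$ on $\mathbb R$. Both $|a(z)|$ and $|A(z)|$ obey the same bound multiplied by $|z|$.

For a true value $z\in[-1,1]$, each estimator (8) thus has second moment at most
$$49^m\,\mathbb E\big[(1+Y^2+\sigma^2Z^2)\,e^{Z^2/4}\big]\le49^m\big(3\sqrt2+2\sqrt2\big)\le9\cdot49^m .$$
The same bound gives the integrability needed for unbiasedness. ∎

## Appendix C. Proof of Theorem 5

The noise class contains $N(0,\sigma^2/4)$, so the lower bound follows from Theorem 2(ii). We prove the upper bound. Below, $C$ denotes constants that depend only on $\sigma$.

**Calibration.** Submit the origin for $n=\lceil\sqrt T\rceil$ rounds. In each, take two readings $Y_t,Y_t'$ of $z_t=g_t(0)$. Form the power series
$$\hat U(\tau)=\frac1n\sum_{t\le n}e^{\tau Y_t},\qquad \hat Q(\tau)=\frac1n\sum_{t\le n}(Y_t-Y_t')\,e^{\tau Y_t}.$$
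Let $K(\tau)=\mathbb Ee^{\tau\xi}$ and $\Theta(\tau)=\frac1n\sum_te^{\tau z_t}$. Since the errors are independent and centered, the coefficientwise means of $\hat U$ and $\hat Q$ are $U=\Theta K$ and $Q=\Theta K'$. The unknown values $z_t$ cancel in the quotient, and so
$$N:=\frac1K=\exp\Big(-\int_0^\tau\frac QU\Big).$$
The learner computes the initial coefficients of the formal series $\hat N=\exp(-\int_0^\tau\hat Q/\hat U)$.

**Accuracy.** Let $\rho=1/(50(1+\sigma))$. For a series $B=\sum_jB_j\tau^j$, put $\|B\|=\sum_j|B_j|\rho^j$. This norm is submultiplicative, and integration does not increase it.

For integers $q\ge2$, we have $\|\xi\|_{L^q}\le\sigma(2\,q!)^{1/q}\le\sigma q$. Thus every reading satisfies $\|Y\|_{L^q}\le(1+\sigma)q$. By Hölder's inequality and $j!\ge(j/e)^j$,
$$\frac{\rho^j}{j!}\Big(\|Y_t^j\|_{L^4}+\|(Y_t-Y_t')Y_t^j\|_{L^4}\Big)\le C\Big(\frac{8e}{50}\Big)^j\le C\,2^{-j}.$$
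In particular, $\|Q\|\le C$. By Jensen's inequality, $\|U-1\|\le e^\rho2^{\rho\sigma}-1\le1/4$.

An average of $n$ independent centered variables, each with $L^4$ norm at most $c$, has $L^4$ norm at most $2c/\sqrt n$. Apply this to each coefficient and sum using Minkowski's inequality. The error $\Delta=\|\hat U-U\|+\|\hat Q-Q\|$ then satisfies $\mathbb E\Delta^4\le C/n^2$. Hence the event
$$\mathcal E=\{\Delta\le n^{-1/4}\}$$
fails with probability at most $C/n$.

On $\mathcal E$, for large $T$, we have $\|\hat U-1\|\le1/2$. Both $U^{-1}$ and $\hat U^{-1}$ then have norm at most $2$, and $\|\hat Q/\hat U-Q/U\|\le C\Delta$. Exponentiation is Lipschitz on bounded sets in this norm. It follows that
$$\|\hat N\|\le C,\qquad \|\hat N-N\|\le CT^{-1/8}. \tag{11}$$

**Estimation.** Use $w_m$ with $m=\lfloor L/(20\log L)\rfloor$. For $\psi\in\{w_m,a,A\}$ and a fresh reading $Y$, set
$$\hat\psi=\sum_{j\le m}\hat N_j\,\psi^{(j)}(Y).$$
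For every polynomial $\phi$, Taylor's formula gives $\mathbb E\phi(z+\xi)=\sum_jK_j\phi^{(j)}(z)$. Since $NK=1$, the estimator would be unbiased with $N$ in place of $\hat N$.

By Lemma 3 and the moment bound on $Y$,
$$\max_{j\le m}\rho^{-j}\|\psi^{(j)}(Y)\|_{L^2}\le\rho^{-m}\,6^m\,m^m\,\big(2m(1+\sigma)\big)^m\le(Cm^2)^m .$$
Condition on any calibration outcome in $\mathcal E$. By (11), $\hat\psi$ has $L^2$ norm at most $(Cm^2)^m$ and bias at most $(Cm^2)^mT^{-1/8}$, after enlarging $C$. Thus $w_m$ is $M$-estimable for the remaining $T-n$ rounds, with
$$M=(Cm^2)^m\,T^{3/8},\qquad MW\le T^{3/8+1/10+o(1)}=T^{19/40+o(1)} .$$

**Conclusion.** On $\mathcal E$, Theorem 1 applies to the remaining rounds for large $T$. The point $x^\star$ is feasible for those rounds, so their expected regret against $x^\star$ is at most $3\bar F\sqrt T$. Their expected violation is at most
$$\frac T{m^2}+T^{79/80+o(1)}=O\Big(T\Big(\frac{\log L}L\Big)^2\Big).$$
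A single round contributes at most $F$ to the regret and at most $1$ to the violation. The calibration rounds and the complement of $\mathcal E$ therefore add $O(F\sqrt T)$ to the expected regret and $O(\sqrt T)$ to the expected violation. ∎
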